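# Rescaling, balance tuning and a sharp dimension threshold for the generalized outcome-adaptive lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized outcome-adaptive lasso (GOAL) adds a ridge penalty to the outcome-adaptive lasso (OAL). In the simulations of Baldé (2023), with equicorrelated covariates and a growing active set, GOAL gives much less biased treatment effect estimates than OAL, yet both biases increase with the sample size. We determine the asymptotic error in this design when there are $n^{\theta}$ confounders, $0<\theta<2/3$. Although the penalized fit discards all instruments, inverse probability weighting based on it removes a vanishing fraction of the confounding bias. Multiplying the coefficients by the elastic net factor $1+\lambda_2$ changes this. With the usual balance criterion for tuning, the rescaled estimator is consistent for $\theta<4/(9+4\sqrt3)=0.2511\ldots$ and diverges above this value, and we find the exponent of its error. With a signed criterion, it is consistent and asymptotically normal for every $\theta<2/3$.

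## 1 Introduction

Let $(X_i,A_i,Y_i)$, $i\le n$, be independent observations of covariates in $\mathbb R^p$, a binary treatment and an outcome. Put $\varsigma_i=2A_i-1$ and $\ell_n(\alpha)=\sum_i\log(1+e^{-\varsigma_iX_i^T\alpha})$. Let $\hat\beta$ be the coefficient of $X$ in the least squares regression of $Y$ on $(A,X)$. The GOAL estimator (Baldé et al., 2023) is
$$\hat\alpha=\arg\min_\alpha\Big[\ell_n(\alpha)+\lambda_1\sum_j|\hat\beta_j|^{-\gamma}|\alpha_j|+\lambda_2\sum_j\alpha_j^2\Big],$$
and OAL (Shortreed and Ertefaie, 2017) is the case $\lambda_2=0$. For a factor $\kappa>0$, take weights $\omega_i\propto1+\exp(-\kappa\varsigma_iX_i^T\hat\alpha)$, normalized to sum to one in each treatment arm. The inverse probability of treatment weighted (IPTW) estimator and the vector of covariate imbalances are
$$\hat\tau=\sum_i\omega_i\varsigma_iY_i,\qquad\Delta=\sum_i\omega_i\varsigma_iX_i .$$
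The penalties are usually chosen to minimize the weighted absolute mean difference, $\mathrm{wAMD}=\sum_j|\hat\beta_j\Delta_j|$.

We call $\kappa=1$ the *unscaled* estimator. It is the subject of the oracle theorem of Baldé (2023). We call $\kappa=1+\lambda_2$ the *rescaled* estimator. This factor is due to Zou and Hastie (2005). It is absent from the oracle theorem, but it is used in the GOAL algorithm (see Baldé and Ghosh, 2023, Section 3.2).

The oracle theorem assigns the same limit to GOAL and OAL. It therefore explains neither the large gap between them in Table 1 of Baldé (2023) nor the growth of both biases with $n$. In this paper, we ask which ingredient of GOAL can remove confounding in that design, and how many correlated confounders it can handle.

Work on these methods, including the extensions of Baldé and Ghosh (2023) and Nakashima et al. (2026), has concentrated on oracle behavior under prescribed penalty sequences. Wyss et al. (2025) study balance tuning numerically. High-dimensional results such as those of Ning et al. (2020) and Wang and Shah (2024) assume overlap, which fails here (compare D'Amour et al., 2021). Rescaling of logits has been used for calibration (Ballinari and Bearth, 2024). We know of no earlier limit theory for the wAMD-tuned estimator.

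## 2 Statistical theory

Let $\mathcal C$, $\mathcal P$ and $\mathcal I$ be disjoint sets of $q$ indices each: the confounders, the outcome predictors and the instruments. Write $\mathcal A=\mathcal C\cup\mathcal P$ and $m=2q$. We assume the following conditions.

**(C.1)** $X\sim N(0,\Sigma)$ with $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ and $\rho\in(0,1)$ fixed. Moreover $p=O(q)$ and $\log q/\log n\to\theta\in(0,2/3)$.

**(C.2)** For fixed $a_{\mathcal C},a_{\mathcal I},b>0$ and an error $\epsilon\sim N(0,1)$ independent of $(X,A)$,
$$\operatorname{logit}P(A=1\mid X)=a_{\mathcal C}\sum_{j\in\mathcal C}X_j+a_{\mathcal I}\sum_{j\in\mathcal I}X_j=:X^T\alpha^*,\qquad Y=\beta_AA+b\sum_{j\in\mathcal A}X_j+\epsilon .$$

**(C.3)** The pair $(\lambda_1,\gamma)$ ranges over a deterministic grid of bounded cardinality, with $\gamma>1$ bounded and $n^{1-\gamma/2+\delta}\le\lambda_1\le n^{1/2}q^{-1/4}$ for some $\delta>0$.

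**(C.4)** The parameter $\lambda_2$ ranges over $[0,\sqrt n]$ for the unscaled estimator, and over $[0,K\sqrt{\log n}]$ for the rescaled estimator, with $K\ge1$ fixed.

The average treatment effect is $\beta_A$. The unadjusted difference in means has bias asymptotic to $B_n=4bq\sqrt{2\rho/\pi}$.

**Theorem 1.** *Assume (C.1)–(C.4). With probability tending to one, $\hat\alpha_j=0$ for all $j\notin\mathcal A$ and all tuning parameters. Moreover:*

1. *The unscaled estimator satisfies $\hat\tau-\beta_A=B_n\{1+o_p(1)\}$ uniformly in the tuning parameters. The same holds for the oracle that fits an unpenalized logistic regression on $\mathcal A$.*
2. *The rescaled estimator with $\lambda_2=\pi^{-1}\sqrt{3k\log q}$, for fixed $k$, satisfies*
$$\hat\tau-\beta_A=\begin{cases}B_n\{1+o_p(1)\},&0\le k<1,\\ q^{(3-k)/2+o_p(1)},&1\le k<2,\\ -q^{1/2+o_p(1)},&2<k<2/\theta-1.\end{cases}$$

Thus the error changes sign near $k=2$. The next theorem says when wAMD finds this point accurately enough. Put $\theta_2=1-1/\sqrt2$ and
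$$f(\theta)=\begin{cases}7\theta/4-1/2,&0<\theta\le2/9,\\ \theta/2-2+2\sqrt{4\theta-2\theta^2},&2/9\le\theta\le\theta_2,\\ 3\theta/2-1/(4-2\theta),&\theta_2\le\theta<2/3.\end{cases}$$
This function is continuous and increasing. Its zero is $\theta^*=4/(9+4\sqrt3)$.

**Theorem 2.** *Assume (C.1)–(C.4), and tune the rescaled estimator by minimizing wAMD.*

1. *If $\theta>2/9$, then $\hat\tau-\beta_A=n^{f(\theta)+o_p(1)}$. In particular, the error has the sign of the confounding bias.*
2. *If $\theta<2/9$, then $\sqrt q\,\|\omega\|_2=n^{f(\theta)+o_p(1)}$ and*
$$\frac{\hat\tau-\beta_A}{b\sqrt{2q(1-\rho)}\,\|\omega\|_2}\to_dN\Big(0,\frac\pi2-1\Big).$$
3. *If $\theta=2/9$, then $|\hat\tau-\beta_A|\le n^{f(\theta)+o_p(1)}$.*

*Hence $\hat\tau$ is consistent for $\theta<\theta^*$, and $\hat\tau\to_p+\infty$ for $\theta>\theta^*$.*

The last theorem moves the absolute value in wAMD outside the sum. The resulting criterion is the prognostic score imbalance, proposed as a diagnostic by Stuart et al. (2013). Put $h=\sqrt{1-\theta/2}$ and
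$$r(x)=\begin{cases}h^2/2-x^2,&0\le x\le h/2,\\ (h-x)_+^2,&x\ge h/2.\end{cases}$$
The condition $\theta<2/3$ is equivalent to $\sqrt\theta<h$, so $r(\sqrt\theta)>0$.

**Theorem 3.** *Assume (C.1)–(C.4) and take any deterministic $(\lambda_1,\gamma)$ in the grid. With probability tending to one, the equation $\sum_j\hat\beta_j\Delta_j=0$ for the rescaled estimator has a root $\lambda_2$. At the smallest root,*
$$\lambda_2=\frac{\sqrt{6\log q}}{\pi}\{1+o_p(1)\},\qquad\|\omega\|_2=n^{-r(\sqrt\theta)+o_p(1)},\qquad\frac{\hat\tau-\beta_A}{\|\omega\|_2}\to_dN(0,1).$$

The proofs use three ideas from elsewhere. Omitting the instruments changes the link function, an instance of non-collapsibility (Greenland et al., 1999). Here the link becomes nearly probit, and the Euclidean rate in Lemma 1 corresponds to the rate of Kuchelmeister and van de Geer (2023) for a logistic fit to probit data. We control individual fitted values by leaving one observation out, as in Sur and Candès (2019). Finally, sums of weights are evaluated as in the random energy model of Derrida (1980).

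We write $\xi\prec a$, or $\xi=O^*(a)$, if for each $\delta>0$ the bound $|\xi|\le n^\delta a$ holds with probability tending to one, simultaneously over the indices and tuning parameters involved. We write $\xi\approx a$ if $\xi>0$ with probability tending to one and $\xi\prec a\prec\xi$. A quantity is *polynomially small* if it is $O^*(n^{-\delta})$ for some $\delta>0$. We work on events of probability tending to one. The letters $c,C$ denote positive constants, $\phi$ and $\Phi$ are the standard normal density and distribution function, and
$$\psi(u)=\frac1{1+e^{-u}},\qquad L=\sqrt{2\log n},\qquad N=\frac n{\sqrt q}\approx n^{h^2},\qquad\eta=\sqrt{\frac qN}\approx n^{3\theta/4-1/2}.$$
Note that $\eta$ is polynomially small. Since the grid in (C.3) has bounded cardinality, it suffices to treat one sequence of pairs $(\lambda_1,\gamma)$.

### 2.1 The fitted propensity score

Given $X_{\mathcal A}$, the variable $X^T\alpha^*$ is normal with mean $vU$ and variance $v^2$, where $U=\nu^TX_{\mathcal A}$ and
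$$v^2=a_{\mathcal I}^2(1-\rho)\Big(q+\frac{\rho q^2}{1-\rho+\rho m}\Big)\asymp q,\qquad\nu_j=\frac1v\Big(\alpha_j^*+\frac{a_{\mathcal I}\rho q}{1-\rho+\rho m}\Big)\asymp q^{-1/2}.$$
Hence $P(A=1\mid X_{\mathcal A})=H(U)$, where $H$ is the distribution function of a standard normal variable plus $1/v$ times an independent logistic variable. Symmetry and Chernoff's bound give
$$\tfrac12\Phi(-u)\le H(-u)\le Ce^{k^2/2-ku}\qquad(u\ge0,\ 0\le k\le v/2).\tag{1}$$

Let $S^2=\operatorname{Var}U\asymp q$ and $g=\Sigma_{\mathcal{AA}}\nu/S^2$, and let $\bar g$ be the average of the $g_j$. Since $S^2g_j=(1-\rho)\nu_j+\rho\mathbf 1^T\nu$, we have
$$g_j=\bar g\{1+O(1/q)\},\qquad\bar gS\to\sqrt\rho,\qquad g^T\nu=1 .$$
Set $u_i=\varsigma_iU_i$, and let $\mathcal F$ be the $\sigma$-field generated by all the $(u_i,A_i)$. Then
$$V_i:=\varsigma_iX_{i\mathcal A}=gu_i+z_i,$$
where the $z_i$ are independent $N(0,\Gamma)$ vectors, independent of $\mathcal F$, with $\Gamma=\Sigma_{\mathcal{AA}}-S^2gg^T$ and $z_i^T\nu=0$. In either arm, $u_i$ has density $2H(u)\phi(u/S)/S$.

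For $\xi\in\mathbb R^m$, the number $\xi^T\Gamma\xi$ is the minimum over $k$ of $(\xi-k\nu)^T\Sigma_{\mathcal{AA}}(\xi-k\nu)$, attained at $k=g^T\xi$. Evaluating this expression at $k=\mathbf 1^T\xi/\mathbf 1^T\nu$ and at the minimizer gives, respectively,
$$\|\Gamma\|\le C,\qquad(g^T\xi)^2+\xi^T\Gamma\xi\ge c\|\xi\|^2.\tag{2}$$

For $t>0$, the function $t\mapsto S\,E\{u_1\psi(-tu_1)\}$ is continuous and strictly decreasing. By (1) and dominated convergence, it tends to
$$2\phi(0)\int_0^\infty u\{\psi(-tu)-\Phi(-u)\}\,du=2\phi(0)\Big(\frac{\pi^2}{12t^2}-\frac14\Big).$$
It therefore has a zero $c_n\to\pi/\sqrt3$. At $\alpha^\dagger=c_n\nu$, the logistic score on $\mathcal A$ has mean zero.

**Lemma 1.** *Let $\beta=b\mathbf 1_{\mathcal A}$. Then $\hat\beta_j-\beta_j\prec n^{-1/2}$ and $X_i^T(\hat\beta-\beta)\prec\eta$. Uniformly in $\lambda_2\in[0,\sqrt n]$,*
$$\hat\alpha_{\mathcal A^c}=0,\qquad\|\hat\alpha_{\mathcal A}-\alpha^\dagger\|\prec\eta,\qquad z_i^T\hat\alpha_{\mathcal A}\prec\eta .$$
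*The map $\lambda_2\mapsto\hat\alpha$ is Lipschitz with constant $C/N$.*

**Proof.** First we treat least squares. For a scalar $k$ and a vector $\xi$,
$$E(kA+\xi^T\Sigma^{-1/2}X)^2\ge k^2/4+(\|\xi\|-|k|/2)^2 .$$
So $(A,\Sigma^{-1/2}X)$ is sub-Gaussian with second moment matrix bounded below. A matrix with $n$ independent isotropic sub-Gaussian rows and $o(n)$ columns has least singular value $\{1+o_p(1)\}\sqrt n$ (Vershynin, 2012, Theorem 5.39). Hence the Gram matrix of $(A,X)$ is at least $cnI$. Given the design, $\hat\beta-\beta$ is centered normal with covariance at most $CI/n$. Since $\|X_i\|^2\prec q$, the first two claims follow.

For $j\notin\mathcal A$ and every $\alpha$, we have $|\partial_j\ell_n(\alpha)|\le\sum_i|X_{ij}|\prec n$. By (C.3), this is less than $\lambda_1|\hat\beta_j|^{-\gamma}$. Thus every minimizer vanishes off $\mathcal A$, and we restrict $\alpha$ to $\mathbb R^m$.

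Next we prove strong convexity on the unit ball $\mathcal B$ centered at $\alpha^\dagger$. Take $\alpha\in\mathcal B$ and $\|\xi\|=1$. The event $0\le u_1\le1$ has probability of order $1/S$. Given this event, (2) shows that $V_1^T\alpha$ has bounded second moment and that $V_1^T\xi$ has bounded density. Hence, for a large constant $C_0$,
$$P\big(|V_1^T\alpha|\le C_0,\ |V_1^T\xi|\ge1/C_0\big)\ge c/S.$$
These events form a class of VC dimension $d_0=O(q)$. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-1/n$, every event $E$ of such a class satisfies
$$P(E)-P_n(E)\le2\big[P(E)\{d_0\log(2n+1)+\log4n\}/n\big]^{1/2}.$$
Since $q\log n=o(N)$, each event contains at least $cN$ observations. Therefore $\nabla^2\ell_n\succeq cNI$ on $\mathcal B$, and this remains true after deleting any one observation.

We will use the following consequence. If such a loss plus a convex penalty has a subgradient of norm $R=o(N)$ at a point within $o(1)$ of $\alpha^\dagger$, then its minimizer is unique and lies within $CR/N$ of that point.

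For an integer $0\le k\le\sqrt n$, let $\tilde\alpha_k$ be the least-norm minimizer over $\mathcal B$ of $\ell_n(\alpha)+\lambda_1b^{-\gamma}\|\alpha\|_1+k\|\alpha\|^2$. Define $\tilde\alpha_k^{(i)}$ in the same way without observation $i$. By (1) and (2), $E\|\nabla\ell_n(\alpha^\dagger)\|^2\le CqN$. The penalty has subgradients of norm $O(\sqrt{qN})$ at $\alpha^\dagger$. Thus
$$\|\tilde\alpha_k-\alpha^\dagger\|\prec\eta,\qquad\|\tilde\alpha_k-\tilde\alpha_k^{(i)}\|\le C\|V_i\|/N\prec\sqrt q/N.$$
Given the other observations, $z_i^T\tilde\alpha_k^{(i)}=z_i^T(\tilde\alpha_k^{(i)}-\alpha^\dagger)$ is centered normal with variance at most $C\|\tilde\alpha_k^{(i)}-\alpha^\dagger\|^2$. A union bound over $(i,k)$, together with $\|z_i\|\prec\sqrt q$, gives $z_i^T\tilde\alpha_k\prec\eta+q/N\prec\eta$.

Finally, take $k=\lfloor\lambda_2\rfloor$. At $\tilde\alpha_k$, the GOAL objective has a subgradient of norm $O^*(\lambda_1\sqrt{q/n}+1)=O^*(\sqrt q)$. So $\|\hat\alpha_{\mathcal A}-\tilde\alpha_k\|\prec\sqrt q/N$, and both bounds transfer to $\hat\alpha$. At $\hat\alpha(\lambda_2)$, the objective with parameter $\lambda_2'$ has the subgradient $2(\lambda_2'-\lambda_2)\hat\alpha(\lambda_2)$. This gives the Lipschitz bound. ∎

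### 2.2 The weights

We index the rescaled estimator by $t=c_n(1+\lambda_2)$ and write $x=t/L$. By (C.4), $x$ ranges over a bounded interval whose left end tends to zero and whose right end exceeds one.

A dot denotes a derivative in $t$. Since $\hat\alpha$ is only Lipschitz, for quantities that depend on it a dot means a limit of one-sided difference quotients, along any sequence on which the difference quotients of $\hat\alpha$ converge. Our bounds hold for all such limits.

Let $\omega_i^0\propto1+e^{-tu_i}$, normalized in each arm. These weights are $\mathcal F$-measurable. By (1), $\min_iu_i\ge-L$, so $\dot\omega_i^0$ and $\ddot\omega_i^0$ are $O^*(\omega_i^0)$. By Lemma 1, the margin $M_i=(1+\lambda_2)V_i^T\hat\alpha_{\mathcal A}$ satisfies
$$|M_i-tu_i|+|\dot M_i-u_i|\prec\eta(1+|u_i|).$$
It follows that $\log(1+e^{-M_i})-\log(1+e^{-tu_i})$ and its derivative are $O^*(\eta)$. For $u_i\le\log^2n$ this is immediate. For larger $u_i$, both terms and their derivatives are smaller than any power of $1/n$. Consequently,
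$$|\omega_i-\omega_i^0|+|\dot\omega_i-\dot\omega_i^0|\prec\eta\,\omega_i^0.\tag{3}$$
For the unscaled estimator, the same argument gives $\omega_i-\omega_i^0(c_n)\prec\eta\,\omega_i^0(c_n)$.

Define $D(t)=\sum_i\omega_i^0u_i$, $s(t)=\|\omega^0\|_2$ and $x_0=\sqrt{\theta/2}$.

**Lemma 2.** *The following hold uniformly for $x$ in fixed compact subsets of the stated ranges, with $t\ge c_n$.*

*(a) If $0\le x<x_0$, then $D=2S\sqrt{2/\pi}\,\{1+o_p(1)\}$.*

*(b) If $0\le x<\sqrt\theta$, then $D\approx n^{\theta-\max(x^2,\theta/2)}$. If $x>\sqrt\theta$, then $-D\approx1$.*

*(c) If $x>x_0$, then $s\approx n^{-r(x)}$.*

*(d) If $x_0<x<h$, then $\dot s\approx s$, $\dot D<0$, $D\prec n^{(\theta-x^2)_+}$ and $n^{\theta-x^2}\prec|\dot D|\prec n^{(\theta-x^2)_+}$.*

**Proof.** Both $D$ and $s^2$ are sums of one term from each arm, so we consider one arm. Let $n_1\sim n/2$ be its size. With sums over this arm, put $T=\sum u_i$, $Z(t)=\sum e^{-tu_i}$ and $W=n_1+Z$. The two terms are
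$$D_1=\frac{T-\dot Z}W,\qquad s_1^2=\frac{n_1+2Z(t)+Z(2t)}{W^2}.\tag{4}$$
Chebyshev's inequality gives $T=n_1S\sqrt{2/\pi}\,\{1+o_p(1)\}\approx n^{h^2+\theta}$.

The density of $u_i$ is $O(1/S)$. So the observations with $u_i\ge0$ contribute $O_p(N)$ to $Z$, $|\dot Z|$ and $\ddot Z$, uniformly in $t\ge1$.

For fixed $y\ge0$ and $\delta>0$, the number of observations with $-u_i/L\in(y,y+\delta]$ is binomial, with mean $n^{h^2-y^2+o(1)}$ by (1). This number is $\approx n^{h^2-y^2}$ if $y<h$, is $O^*(1)$ if $y=h$, and is zero if $y>h$. Each such observation contributes $n^{2xy+O(\delta)}$ to $Z$.

On $[0,h]$, the function $h^2-y^2+2xy$ is maximal at $y=x\wedge h$ and falls at least quadratically away from that point. Partition $(0,1]$ into intervals of length $\delta$ and let $\delta\downarrow0$. Uniformly for $x$ in compact subsets of $(0,\infty)$, we obtain
$$Z\approx n^{F(x)},\qquad\frac{\dot Z}Z=\{x\wedge h+o_p(1)\}L,\qquad\frac{\ddot Z}Z\prec1,\tag{5}$$
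where $F(x)=h^2+x^2$ for $x\le h$ and $F(x)=2hx$ for $x\ge h$.

Now $F(x)>1$ exactly when $x>x_0$, and $F(x)>h^2+\theta$ exactly when $x>\sqrt\theta$. For $x$ near zero, the contribution of the negative $u_i$ is increasing in $t$, so $Z+|\dot Z|=o_p(n)$ there as well. Substitution in (4) proves (a), (b), (c) and the bound on $D$ in (d).

For $x_0<x<h$, (4) and (5) give $\dot s_1/s_1=\{\min(2x,h)-x+o_p(1)\}L\approx1$. Also
$$-\dot D_1=\frac{T\dot Z}{W^2}+\frac{\ddot ZW-\dot Z^2}{W^2}.$$
The first term is $\approx n^{\theta-x^2}$. By the Cauchy–Schwarz inequality, the second lies between $0$ and $\ddot Z/W\prec1$. ∎

We record two inequalities between exponents:
$$r(\sqrt\theta)<\tfrac12-\tfrac34\theta\quad(\theta<2/3),\qquad r(\sqrt\theta)<\tfrac12-\theta\quad(\theta\le\theta_2).\tag{6}$$
For $\theta\le2/9$, they follow from $r(\sqrt\theta)=1/2-5\theta/4$. For larger $\theta$, the function $r(\sqrt\theta)=1+\theta/2-\sqrt{4\theta-2\theta^2}$ is convex in $\theta$. It then suffices to check its values $2/9$, $\theta_2/2$ and $0$ at $\theta=2/9$, $\theta_2$ and $2/3$. The first inequality says that $\eta/s$ is polynomially small when $x\to\sqrt\theta$.

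### 2.3 The imbalances

Let $\chi_i$ be independent standard normal variables, independent of $\mathcal F$. Apply Gaussian tail bounds on a grid in $t$ of mesh $n^{-3}$, interpolate using the bounds on $\dot\omega^0$ and $\ddot\omega^0$, and use (3). This gives
$$\Big|\sum\omega_i^0\chi_i\Big|+\Big|\sum\dot\omega_i^0\chi_i\Big|\prec s,\qquad\Big|\sum(\omega_i-\omega_i^0)\chi_i\Big|+\Big|\sum(\dot\omega_i-\dot\omega_i^0)\chi_i\Big|\prec\eta.\tag{7}$$

Let $\mu$ be the average of $\Delta_j$ over $j\in\mathcal A$. Taking $\chi_i=\varsigma_i\epsilon_i$, we get
$$\hat\tau-\beta_A=bm\mu+\sum_i\omega_i\varsigma_i\epsilon_i=bm\mu+O^*(s+\eta).\tag{8}$$
We have $\mu=\bar g\sum\omega_iu_i+\sum\omega_i\bar z_i$, where the coordinate average $\bar z_i$ has variance $O(1/q)$ by (2). Since $\sum\omega_i^0|u_i|\le D+4L$, (3) and (7) give
$$\mu=\bar g\{D+O^*(\eta|D|+s+\eta)\},\qquad\dot\mu=\bar g\{\dot D+O^*(\eta|D|+s+\eta)\}.\tag{9}$$

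The next lemma describes the individual imbalances. Put
$$\sigma=\sqrt{1-\rho}\;s,\qquad\zeta=\eta+\frac1{s\sqrt N}+\frac1q.$$
Since $r(x)<h^2/2$ for $x>0$, Lemma 2(c) shows that $\zeta$ is polynomially small for $x>x_0$. A bar denotes an average over $j\in\mathcal A$.

**Lemma 3.** *On an enlarged probability space, there are processes $G_j(t)$, $j\in\mathcal A$, which given $\mathcal F$ are independent, identically distributed, centered Gaussian and of unit variance, such that*
$$\Delta_j=\mu+\sigma(G_j-\bar G)+R_j,\qquad\frac{\|R\|}{\sqrt m}\prec s\zeta+\frac{|\mu|}q,\qquad\frac{\|\dot R\|}{\sqrt m}\prec s\zeta+\frac{|\dot\mu|}q.\tag{10}$$
*We have $G_j,\dot G_j\prec1$ and $\bar G,\dot{\bar G}\prec q^{-1/2}$. Uniformly in $t$ and $y\in\mathbb R$,*
$$\frac1m\sum_j\operatorname{sign}(y+G_j)\,\big(1,\ G_j,\ \dot G_j\big)=\big(2\Phi(y)-1,\ 2\phi(y),\ 0\big)+O^*(q^{-1/2}).\tag{11}$$

**Proof.** Let $\Pi=I-\mathbf 1\mathbf 1^T/m$. The covariance of $\Pi z_i$ is $(1-\rho)\Pi-(S\Pi g)(S\Pi g)^T$. With new independent standard normal variables $\chi_i,\chi_i'$, the vector
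$$\tilde z_i=(1-\rho)^{-1/2}(\Pi z_i+\chi_iS\Pi g)+\chi_i'\mathbf 1/\sqrt m$$
is therefore $N(0,I_m)$. Set $G=s^{-1}\sum_i\omega_i^0\tilde z_i$. The decomposition in (10) holds with
$$R=\Pi g\sum_i\omega_iu_i-S\Pi g\sum_i\omega_i^0\chi_i+\Pi\sum_i(\omega_i-\omega_i^0)z_i.$$
The entries of $\Pi g$ are $O(\bar g/q)$, and $\bar g\sum\omega_iu_i=\mu+O^*\{q^{-1/2}(s+\eta)\}$. With (7), this bounds the first two terms.

By (3), the norm of the third term is $O^*(\eta\Xi)$, where $\Xi=\sup_{\|\xi\|=1}\sum_i\omega_i^0|z_i^T\xi|$. Symmetrization, the contraction inequality and (2) give $E(\Xi\mid\mathcal F)\le C(1+s\sqrt q)$. Also $\Xi$ is a $Cs$-Lipschitz function of standard normal variables. Gaussian concentration on the grid in $t$ yields $\Xi\prec1+s\sqrt q$. This proves the bound on $R$. The bound on $\dot R$ follows in the same way, with dotted weights.

Given $\mathcal F$, the variable $\dot G_j$ is normal with variance $O^*(1)$. It is independent of $G_j$, because the variance of $G_j$ is constant. The remaining claims hold on a grid of mesh $n^{-3}$ in $t$ and $y\in[-n,n]$, by sub-Gaussian tail bounds for independent sums and a union bound. Between grid points, a sign can change only if $|y+G_j|\le1/n$. By the first coordinate of (11) on the grid, this affects a fraction $O^*(q^{-1/2})$ of the indices. For $|y|\ge n$ the signs are constant. ∎

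### 2.4 Proofs of the theorems

**Proof of Theorem 1.** The selection statement is in Lemma 1. For the unscaled estimator, (8) and the first part of (9) hold with $t=c_n$. Lemma 2(a) then gives
$$\hat\tau-\beta_A=2bm\bar gS\sqrt{2/\pi}\,\{1+o_p(1)\}=B_n\{1+o_p(1)\}.$$
For the oracle, the proof of Lemma 1 applies on $\mathbb R^m$ with both penalties zero.

In part 2, $x^2\to k\theta/2$. The three cases are $x<x_0$, $x_0\le x<\sqrt\theta$ and $\sqrt\theta<x<h$ in the limit. They follow from (8), (9) and Lemma 2(a)–(c), since $m\bar g\asymp\sqrt q$. ∎

**Proof of Theorem 2.** Write $J(t)$ for wAMD and $\hat t$ for a minimizer. Define
$$x_\theta=\min\{\sqrt\theta,1/(2h)\},\qquad d=x_\theta^2-\theta/2,\qquad r=r(x_\theta).$$
On $[0,h]$, the function $x^2-\theta/2$ is strictly increasing and $r(x)$ is strictly decreasing. They agree at $x=1/(2h)\in(h/2,h)$. Hence $x_0<x_\theta<h$ and $0<d\le r$. If $\theta<\theta_2$, then $x_\theta=\sqrt\theta$ and $d<r$. Otherwise $x_\theta=1/(2h)$ and $d=r$.

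*Location of the minimizer.* Since $\Delta_j,\dot\Delta_j\prec1$ for all $j\le p$, Lemma 1 gives
$$J=b\sum_{j\in\mathcal A}|\Delta_j|+J_1,\qquad|J_1|+|\dot J_1|\prec qn^{-1/2}\le qs\zeta.\tag{12}$$
Because $\hat\beta_j\ge b/2$ on $\mathcal A$, we always have $J\ge cq|\mu|$. By (11) at $y=0$, the average of the $|G_j|$ tends to $\sqrt{2/\pi}$. So (10) and (12) give $J\asymp q(|\mu|+s)$ for $x>x_0$.

By (9) and Lemma 2(b), $\mu\approx n^{-(x^2-\theta/2)_+}$ for $x<\sqrt\theta$, and $\mu$ has a zero at which $x\to_p\sqrt\theta$. Evaluate $J$ at this zero if $x_\theta=\sqrt\theta$, and at $x=x_\theta$ otherwise. In both cases, $J(\hat t)\prec qn^{-r}$.

Fix a small $\delta>0$. For $x\le x_\theta-\delta$, the quantity $\mu$ exceeds $n^{-r}$ by a power of $n$. For $x\ge x_\theta+\delta$, so does $s$. Thus $\hat t/L\to_px_\theta$, and $\hat t$ is an interior point. At $\hat t$, Lemma 2 and (9) give
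$$s\approx n^{-r},\qquad\mu\prec s,\qquad\dot\sigma\approx n^{-r},\qquad-\dot\mu\approx n^{-d}.\tag{13}$$

*The first-order condition.* All quantities are now evaluated at $\hat t$. Put
$$y=\mu/\sigma-\bar G\prec1,\qquad\delta_n=q^{-1/2}+\zeta^{2/3}.$$
Then $\Delta_j=\sigma(y+G_j)+R_j$ and $\|R\|/\sqrt m\prec s\zeta$. The quantity $\delta_n$ is polynomially small. If $\theta<\theta_2$, then (6) and $\theta_2<1/3$ show that
$$q^{3/4}\zeta\text{ is polynomially small, and hence }\delta_n\prec q^{-1/2}.\tag{14}$$

A one-sided derivative of $|\Delta_j|$ equals $e_j\dot\Delta_j$, where $|e_j|\le1$, and $e_j=\operatorname{sign}\Delta_j$ if $\Delta_j\ne0$. We can have $e_j\ne\operatorname{sign}(y+G_j)$ only if $|y+G_j|\le\zeta^{2/3}$ or $|R_j|>\sigma\zeta^{2/3}$. By (11) and Markov's inequality, this affects a fraction $O^*(\delta_n)$ of the indices. Therefore
$$\bar e=2\Phi(y)-1+O^*(\delta_n).\tag{15}$$
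Differentiating (10), and using (11) and (12), we also get
$$\frac{\dot J}{bm}=\dot\mu\{\bar e+O^*(1/q)\}+2\phi(y)\dot\sigma+O^*(s\delta_n).$$
At a minimum, $\dot J\ge0$ from the right and $\dot J\le0$ from the left. We mark the two sides by $+$ and $-$ and divide by $-\dot\mu$. By (13), there are $Q_\pm\approx n^{d-r}$ such that
$$\begin{aligned}\bar e_+&\le Q_+\{2\phi(y)+O^*(\delta_n)\}+O^*(1/q),\\ \bar e_-&\ge Q_-\{2\phi(y)+O^*(\delta_n)\}+O^*(1/q).\end{aligned}\tag{16}$$

*The case $\theta>2/9$.* Suppose first that $\theta\ge\theta_2$, so that $Q_\pm\approx1$. By (15), the second inequality in (16) excludes $y\le-1$. If $|y|\le1$, it forces $y\ge cQ_-$. Since $y\prec1$, we conclude that $y\approx1$.

Suppose next that $2/9<\theta<\theta_2$. Then $r=(h-\sqrt\theta)^2<\theta$, so $0<r-d<\theta/2$. By (14), both $Q_\pm$ and $\delta_n/Q_\pm$ are polynomially small. Hence (15) and (16) give first $y\to_p0$ and then $y\approx n^{d-r}$.

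In both cases $\bar G$ is negligible compared with $y$, and
$$m\mu=m\sigma(y+\bar G)\approx n^{\theta+d-2r}=n^{f(\theta)}.$$
The remainder in (8) is negligible. For $\theta\ge\theta_2$ this holds because $f(\theta)>0$. For $\theta<\theta_2$ it holds because $\eta\prec s$ and $f(\theta)>-r$. This proves part 1.

*The case $\theta\le2/9$.* Now $r-d\ge\theta/2$, so (14)–(16) give $y\prec q^{-1/2}$ and $\mu\prec sq^{-1/2}$. Since $\sqrt q\,s\approx n^{f(\theta)}$ and $\eta\prec s$, part 3 follows from (8).

Let $\theta<2/9$, and let $t_0$ be the first zero of $D$. It is $\mathcal F$-measurable, and $t_0/L\to_p\sqrt\theta$. By (9), $D(\hat t)\prec s$. Lemma 2(d) and the mean value theorem give $\hat t-t_0\prec s\prec1/q$. Thus
$$\Delta_j/\sigma=y+G_j(t_0)+R_j',\qquad\|R'\|/\sqrt m\prec\zeta,$$
where the $G_j(t_0)$ are independent standard normal variables.

By (14), for a small fixed $\delta>0$, only $o_p(\sqrt m)$ indices have $|R_j'|\ge a_n:=q^{-1/2-\delta}$. Since $r-d>\theta/2$, the right-hand sides of (16) are $o_p(m^{-1/2})$. So at most $m/2+o_p(\sqrt m)$ of the $G_j(t_0)$ exceed $-y+a_n$, and at most that many lie below $-y-a_n$.

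Normal order statistics of rank $m/2+o_p(\sqrt m)$ are within $o_p(m^{-1/2})$ of the sample median. Therefore
$$\mu/\sigma=\bar G(t_0)-\operatorname{median}_jG_j(t_0)+o_p(m^{-1/2}).$$
The median equals $m^{-1}\sum_j\sqrt{\pi/2}\,\operatorname{sign}G_j(t_0)+o_p(m^{-1/2})$ (Bahadur, 1966). Hence $\sqrt m\,\mu/\sigma\to_dN(0,\pi/2-1)$. Part 2 follows from (8), since $\|\omega\|_2/s\to_p1$ by (3). ∎

**Proof of Theorem 3.** By Lemma 1, $|(\hat\beta-\beta)^T\Delta|\le2\max_i|X_i^T(\hat\beta-\beta)|\prec\eta$. With (9), this gives
$$\hat\beta^T\Delta=bm\mu+O^*(\eta)=bm\bar g\{D+O^*(\eta|D|+s+\eta)\}.$$
For each small $\delta>0$, Lemma 2 shows that this continuous function is positive for $x\le\sqrt\theta-\delta$ and negative at $x=\sqrt\theta+\delta$. Its first zero $\hat t$ therefore exists, and $\hat t/L\to_p\sqrt\theta$. Together with $c_n\to\pi/\sqrt3$, (3) and Lemma 2(c), this proves the claims on $\lambda_2$ and $\|\omega\|_2$.

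By (6), $\eta/s$ is polynomially small at $\hat t$, so $D(\hat t)\prec s$. Let $t_0$ again be the first zero of $D$. Lemma 2(d) gives $\hat t-t_0\prec s$, and hence $s(\hat t)/s(t_0)\to_p1$. At the root, $bm\mu=O^*(\eta)$. Thus (7) and (8) yield
$$\hat\tau-\beta_A=\sum_i\omega_i^0(t_0)\varsigma_i\epsilon_i+O^*(\eta+s^2).$$
Given $\mathcal F$, the sum is exactly $N(0,s(t_0)^2)$, and the remainder is $o_p(s)$. ∎

## 3 Numerical example

Table 1 evaluates the exponents in Theorems 1–3. The entries are computed from the formulas and are not simulation results.

**Table 1.** Limit in probability of $\log|\hat\tau-\beta_A|/\log n$. A negative entry means consistency.

| $\theta$ | OAL, unscaled GOAL, oracle | Rescaled GOAL, wAMD | Rescaled GOAL, signed criterion |
|---|---|---|---|
| 1/10 | 0.100 | −0.325 | −0.375 |
| 1/5 | 0.200 | −0.150 | −0.250 |
| 1/4 | 0.250 | −0.004 | −0.190 |
| 1/3 | 0.333 | 0.200 | −0.113 |
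| 1/2 | 0.500 | 0.417 | −0.025 |

The design of Baldé (2023) has $\theta=1/2$. In that case the OAL error has order $n^{1/2}$, and the error of rescaled GOAL tuned by wAMD is $n^{5/12+o_p(1)}$. So the ratio of the two errors tends to zero in favor of GOAL, while both diverge.

For $\rho=0.5$ and $n=100,200,400$, that paper reports biases of $1.40,\ 2.96,\ 5.56$ for OAL and $0.32,\ 0.51,\ 1.00$ for GOAL. Their sign, ordering and growth agree with our results. Those experiments have $q\le8$, which is too small to test the exponents. The signed criterion is consistent at $\theta=1/2$, although its rate there is very slow.

## 4 Discussion

Once the instruments are dropped, treatment follows a nearly probit model with little overlap. The logistic fit then gives too little weight to the few units whose treatment was unlikely. A ridge penalty in the range of the oracle theorem does not change this. Inflating the coefficients by a factor of order $\sqrt{\log q}$ does, but it also concentrates the weights.

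Concentrated weights create chance imbalances in individual covariates. These largely cancel in $\hat\tau$, but they add up in wAMD. The criterion therefore stops the inflation too early and leaves a small common imbalance, which is multiplied by the number of confounders. This produces the threshold $\theta^*$. The signed criterion lets the chance imbalances cancel.

Our results have several limits. They are proved for the Gaussian design (C.1)–(C.2) with a continuous range of $\lambda_2$. We apply the factor $1+\lambda_2$ once, to the exact minimizer, and we do not analyze the implementation in Baldé and Ghosh (2023), which applies it within each reweighted least squares step. We do not decide consistency at $\theta=\theta^*$, and we make no claim for $\theta\ge2/3$. Finally, the thresholds concern these weighting procedures only, since least squares estimates $\beta_A$ at rate $n^{-1/2}$ under (C.2).
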